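# Optimal learning rate policies for reinforcement learning: the last iterate attains the Cramér–Rao bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate $Q$-learning can be made when only its learning rate may be chosen. First, we show that a rate proportional to the distance to a reference table brings the iterate within $\tilde O(H^2/T)$ of the empirical Bellman solution in $T$ sweeps, where $H$ is the effective horizon. This holds for every finite Markov decision process, and the order is optimal. Second, we build a two-level policy under which the last iterate of asynchronous $Q$-learning is asymptotically normal with exactly the Cramér–Rao covariance, provided optimal actions are unique. Each state-action pair stores a bounded number of scalars and chooses its rate from its own past residuals. Third, we give two limits. Every predefined policy can lose a factor of order $\log d$ with $d$ pairs, even when it is tuned to the model. Moreover, an efficient policy that treats the pairs separately cannot in general keep the mean square error of order $1/n$ at all times.

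## 1 Introduction

Let $\mathcal Z=\{1,\dots,d\}$, and let $q^*\in\mathbb R^{\mathcal Z}$ solve $\mathbb E[m(q,X(z),z)]=0$ for every $z$, where the law of $X(z)$ is unknown. At step $n$, a reinforcement learning (RL) algorithm visits one coordinate $Z_n$, receives a sample $X_{n+1}$ of $X(Z_n)$, and sets

$$
q_{n+1}(Z_n)=q_n(Z_n)-\gamma_n\, m(q_n,X_{n+1},Z_n). \tag{1}
$$

The other coordinates are unchanged. Mounjid and Lehalle [14] asked how far (1) can be improved through a dynamic choice of $\gamma_n$. They split the error into an estimation part and an optimization part. Using the rates of gradient methods run on a stored sample, they argued that the second part is negligible. They also proposed a policy with two levels. Its inner level, PASS, reacts to the signs of the residuals, in the spirit of Kesten [8]. Its outer level minimises a bound on the next squared error, a principle also studied in [6].

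The natural benchmark is the Cramér–Rao covariance $\Sigma^*$. In dimension one, an adaptive rate attains it [19]. In higher dimension, the known methods change either the recursion or its output. Some replace $\gamma_n$ by a matrix that estimates an inverse Jacobian [4, 20]. Others return an average of iterates which themselves converge more slowly [12, 16, 17]. Variance reduction gives instance-dependent bounds up to logarithms [9].

Less is known about the last iterate of (1). Li et al. [11] prove that it is optimal in the worst case for policy evaluation, and remark that optimality on each instance may require further algorithmic devices. They also show that the usual schedules lose a factor $H$ when there are several actions. For least squares, geometric decay comes within a logarithmic factor of the optimum [5]. Recent work gives last-iterate guarantees in RL for exponential, vanishing and count-based schedules [3, 13, 15]. To our knowledge, no learning rate policy was known to attain $\Sigma^*$ on general coupled problems.

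This paper makes three contributions.

- First, we prove that the optimization error of (1) can be made of order $H^2/T$, up to logarithms, and no smaller (Theorem 1 and Proposition 1).
- Second, and this is the main result, we construct a policy for which $\sqrt n\,(q_n-q^*)\Rightarrow\mathcal N(0,\Sigma^*)$ along a single trajectory (Theorem 2). It uses no model, no matrix and no final date. The rate of a coordinate is fixed before the observation and depends on the data only through that coordinate's own history.
- Finally, we show that two features of this policy are necessary. It uses feedback, and without feedback the loss is unbounded (Theorem 3). It makes rare excursions, and these cannot be removed (Theorem 4).

These results identify what learning rates can achieve. The constants and exponents in the policies are chosen to keep the proofs short, and we make no claim about practical performance.

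Section 2 fixes the setting. Section 3 treats the optimization error, Section 4 presents the efficient policy, and Section 5 gives the examples behind the lower bounds. The longer proofs are in the appendices.

## 2 Reinforcement learning

Consider a finite Markov decision process (MDP), and let $\mathcal Z$ be its set of state-action pairs. The discount factor is $\rho\in[1/2,1)$, and $H=1/(1-\rho)$. An observation $X(z)=(R,S')$ consists of a reward in $[0,1]$ and a next state. The target, the residual and the Bellman operator are

$$
F(q,X)=R+\rho\max_a q(S',a),\qquad m(q,X,z)=q(z)-F(q,X),\qquad \mathcal Tq(z)=\mathbb E[F(q,X(z))].
$$

Then (1) is $Q$-learning, or temporal difference learning if there is only one action. The operator $\mathcal T$ is monotone and is a $\rho$-contraction for the supremum norm $\|\cdot\|$. Its fixed point is $q^*$.

We always take $q_0=0$ and write $m_n=m(q_n,X_{n+1},Z_n)$. Rates in $[0,1]$ keep $q_n$ in $[0,H]^d$, so that $|m_n|\le H$.

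Let $U$ be a random seed, independent of the data. Let $\mathcal F_n$ be generated by $U$, $Z_0,\dots,Z_n$ and $X_1,\dots,X_n$, and put $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. Given $\mathcal F_n$, the sample $X_{n+1}$ has the law of $X(Z_n)$. Sampling is *by sweeps* when $Z_n$ runs through $1,\dots,d$ cyclically.

**Learning rate policies.** A policy is called

- *predictable* if $\gamma_n\in[0,1]$ is $\mathcal F_n$-measurable;
- *local* if $\gamma_n$ is a function of $n$, $Z_n$, $U$, and the dates and values of the residuals observed at the pair $Z_n$, possibly including $m_n$;
- *predefined* if $\gamma_n\in[0,1]$ is a function of $n$, $Z_n$ and $U$ only.

A local policy can reconstruct the entry $q_n(z)$ and the targets observed at $z$. It is not shown the rewards, the next states or the other entries. PASS with a predefined outer sequence is local, but it is not predictable.

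**Remark 1.** Predictability keeps the noise centred. To see why this matters, estimate a Bernoulli mean $1/3$ with $m=q-R$ and $q\in(0,1)$. Let PASS double a small base rate when two successive signs agree. The increment is then proportional to $(1+\mathbf 1_{R_{n+1}=R_n})(R_{n+1}-q)$. Its mean at fixed $q$ vanishes at $2/7$, not at $1/3$. Our policies are predictable, and we use no result of [14].

## 3 Improvement of the convergence rate

### 3.1 Error decomposition

In this section sampling is by sweeps. Let $\widehat{\mathcal T}$ be the empirical Bellman operator built from the first $T_0$ sweeps, and let $\hat q$ be its fixed point. As in [14], we write

$$
\|q_n-q^*\|\le\underbrace{\|\hat q-q^*\|}_{\text{estimation error}}+\underbrace{\|q_n-\hat q\|}_{\text{optimization error}}.
$$

Recursion (1) uses each sample once, and every update brings fresh noise. The rates of optimization methods on a stored sample therefore do not apply to the second term.

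### 3.2 A rate proportional to the distance

The rate that minimises the next mean square error is proportional to the squared error when that error is small. We use the first power instead. The noise then becomes multiplicative and helps convergence. This is a form of stabilisation by noise, see [10].

**Lemma 1.** *Suppose $q_n\in[0,H]^d$, and let $r$ be an $\mathcal F_n$-measurable number. Put $z=Z_n$, let $s$ be the sign of $q_n(z)-r$, and take $\gamma_n=|q_n(z)-r|/(2H)$. Then*

$$
q_{n+1}(z)-r=(q_n(z)-r)\Big(1-\frac{s\,m_n}{2H}\Big),
$$

*where the last factor lies in $[1/2,3/2]$. If $s\ne0$, then*

$$
\mathbb E_n\sqrt{1-\frac{s\,m_n}{2H}}\le e^{-D/(4H)},\qquad D=s\,\mathbb E_n[m_n]+\frac{\mathbb E_n[m_n^2]}{16H}.
$$

*Proof.* The identity is (1). The inequality follows from $\sqrt{1-x}\le1-x/2-x^2/16$ for $|x|\le1/2$. ∎

### 3.3 Convergence rate of the optimization error

Fix $1\le T\le T_0$ and $\delta\in(0,1)$, and set

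$$
L=\log(4d^2T_0^2/\delta),\qquad \epsilon=\frac{70\,H^2L\log(1+H)}{T}.
$$

Use the rate $0$ during the first $T_0$ sweeps. Let $r$ be $\hat q$ rounded down to multiples of $H/T_0$. During the next $T$ sweeps, use

$$
\gamma_n=\frac{r(Z_n)-q_n(Z_n)}{2H}\;\mathbf 1\{r(Z_n)-q_n(Z_n)>\epsilon\}. \tag{2}
$$

**Theorem 1.** *For every MDP, the policy (2) is predictable, and with probability at least $1-\delta$ the final table $q$ satisfies*

$$
0\le\hat q(z)-q(z)\le2\epsilon\qquad\text{for all }z.
$$

*If (2) is run for $T$ sweeps with $r=q^*$ and no first stage, then $0\le q^*-q\le\epsilon$ with the same probability, taking $T_0=T$ in $L$.*

Appendix A contains the proof. The second statement concerns the idealised situation of the outer level of [14], where the policy knows the current error. The error is then of order $1/T$ rather than $1/\sqrt T$. This order is optimal up to logarithms, including its dependence on $H$.

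**Proposition 1.** *For every $T\ge H$, there is a two-state MDP on which, whatever the rates, the error after $T$ sweeps is at least $H^2/(6T)$ with probability at least $1/2$.*

*Proof.* State 2 is absorbing with reward $1$. State 1 has reward $0$. It jumps to state 2 with probability $p=1/(2T)$ and otherwise stays. With probability at least $1/2$ no jump is observed, and the entry of state 1 remains $0$. On the other hand, $q^*(1)=\rho pH/(1-\rho+\rho p)\ge H^2/(6T)$. ∎

Letting $T_0\to\infty$ in this example gives the same lower bound on the distance to $\hat q$ after $T$ active sweeps.

### 3.4 Conclusion

Take $T=\lceil T_0^{3/4}\rceil$ and $\delta=T_0^{-2}$. The optimization error is then $o(T_0^{-1/2})$ in $L^2$, and only $(1+o(1))T_0$ sweeps are used. This is uniform over MDPs with given $d$ and $H$, ties between actions included.

Thus first-order guarantees for $\hat q$, such as its minimax optimality [2], pass to the last iterate with the same constants. However, policy (2) needs the empirical model. The next section does without it.

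## 4 Optimal policy for the learning rate $\gamma$

Our policy is called SPAR, for "Steer, Probe, Average, Rest". Time is cut into blocks indexed by $j$. The inner level brings the table to a prescribed reference, and the outer level selects the references.

### 4.1 The inner level

Lemma 1 can steer an entry whose target is random. An entry without noise can only follow its Bellman equation. Each pair therefore carries a label, *noisy* or *quiet*, supplied by the outer level.

**Algorithm 1 (move to a table $r$ in block $j$).**

1. For $z=1,\dots,d$ in turn, reserve $j$ steps for $z$. If $z$ is noisy, it uses the rate $\min\{1,|q_n(z)-r(z)|/(2H)\}$ during these steps. All other rates are $0$.
2. During the next $j^8$ steps, quiet pairs use the rate $j^{-7}$ and noisy pairs use the rate $0$.

### 4.2 The outer level

**Algorithm 2 (SPAR).** Draw $U$ uniformly in $[0,1]$ and set $t_j=\lfloor(j+U)^{10}\rfloor$. Let $j_0$ be the least positive integer with $j_0^8\ge d$. Use the rate $0$ before $t_{j_0}$, and set $x_{j_0}=\bar x_{j_0}=0$. For $j\ge j_0$, the block $t_j\le n<t_{j+1}$ proceeds as follows.

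1. *Warm-up.* Use the rate $j^{-7}$ for $j^8$ steps. Label $z$ noisy if a residual larger than $1/j$ in absolute value is seen at $z$ in the second half of these steps, and quiet otherwise. Let $\Pi_j$ clip each coordinate to within $j^{-3}$ of the corresponding entry at the end of the warm-up. Set
$$
r_j=\Pi_j\bar x_j,\qquad r_j'=r_j+j^2(\Pi_jx_j-r_j).
$$
2. *Probe.* Move to $r_j'$. Then use the rate $0$ for $j^8$ steps, and record the mean $y_j'(z)$ of the targets seen at each $z$.
3. *Rest.* Move to $r_j$. Then use the rate $0$ for the remaining $\ell_j=t_{j+1}-t_j-4j^8-2dj$ steps, called *rest times*, and record the mean target $y_j(z)$.
4. *Average.* Set
$$
x_{j+1}=(1-j^{-2})\,y_j+j^{-2}y_j',\qquad
\bar x_{j+1}=\frac{\sum_{i=j_0}^{j}\ell_i\,x_{i+1}}{\sum_{i=j_0}^{j}\ell_i}.
$$

An empty mean is $0$. Every operation is coordinatewise, so SPAR is local and predictable. It needs only $d$ and $\rho$, and it stores a bounded number of scalars per pair.

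The sequence $x_j$ behaves like phased value iteration [7], and $\bar x_j$ is its average in the sense of [16, 17]. The difficulty is that a local policy observes targets only at the current table, which must stay near $\bar x_j$ almost all the time. The short, amplified probe recovers the target at $x_j$ by a finite difference, a device used in [19] to estimate a slope.

### 4.3 Assumptions

**Assumption 1 (Sampling).** $(Z_n)$ is an irreducible homogeneous Markov chain with respect to $(\mathcal F_n)$. Its invariant law is denoted by $\mu$.

This covers sweeps, independent sampling, and a single trajectory of a fixed exploring policy.

**Assumption 2 (Unique optimal actions).** Every state has exactly one optimal action.

Let $P$ be the transition matrix on pairs under the optimal policy, and let $G=(I-\rho P)^{-1}$. By Assumption 2,

$$
\mathcal Tq=q^*+\rho P(q-q^*)\quad\text{in a neighbourhood of }q^*. \tag{3}
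$$

Put $\sigma^2(z)=\operatorname{Var}F(q^*,X(z))$, which may vanish, and $\xi_{k+1}=F(q^*,X_{k+1})-q^*(Z_k)$. With $\mathbf 1_z$ the $z$-th unit vector, define

$$
\Lambda_n=\frac1n\,G\sum_{k<n}\frac{\xi_{k+1}}{\mu(Z_k)}\,\mathbf 1_{Z_k},\qquad
\Sigma^*=G\,\operatorname{diag}(\sigma^2/\mu)\,G^\top .
$$

The ergodic theorem and the martingale central limit theorem give $n\,\mathbb E[\Lambda_n\Lambda_n^\top]\to\Sigma^*$ and $\sqrt n\,\Lambda_n\Rightarrow\mathcal N(0,\Sigma^*)$. The matrix $\Sigma^*$ is the optimal covariance for matrix gains [4] and the semiparametric efficiency bound; see [12] for synchronous sampling. We call a policy *efficient* if

$$
q_n-q^*=\Lambda_n+o_{\mathbb P}(n^{-1/2}). \tag{4}
$$

### 4.4 Main result

**Theorem 2.** *Under Assumptions 1 and 2, the iterates of (1) driven by SPAR have the following properties.*

1. *There is a constant $C$, depending on the MDP and the sampling chain, such that for every fixed value of $U$ and every rest time $n$,*
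$$
\mathbb E\|q_n-q^*-\Lambda_n\|^2\le Cn^{-21/20}.
$$
2. *With $U$ uniform, $n$ is a rest time with probability $1-O(n^{-1/10})$. Hence SPAR is efficient, and*
$$
\sqrt n\,(q_n-q^*)\Rightarrow\mathcal N(0,\Sigma^*).
$$
3. *If a final date $N$ is known and $U$ is set to the fractional part of $(N+1)^{1/10}$, then*
$$
N\,\mathbb E\big[(q_N-q^*)(q_N-q^*)^\top\big]\to\Sigma^* .
$$

Appendix B contains the proof. Scalar rates, chosen separately by each pair, thus give the same limit law as the optimal $d\times d$ gain.

## 5 Two examples

Both examples have one action and are sampled by sweeps, so Theorem 2 applies to them. The competing policies may know the MDP.

### 5.1 Predefined policies

**Formulation of the problem.** We define networks by induction. A network of level $0$ is a single state, which is both its entrance and its exit. A network of level $l\ge1$ has an entrance state, two layers of eight copies of the network of level $l-1$, and an exit state. Its transitions are:

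- from the entrance to the entrance of a uniformly chosen copy in the first layer;
- from the exit of each such copy to the entrance of a uniformly chosen copy in the second layer;
- from the exits of the second layer to the exit.

For $d\ge19$, take the network of level $K=\lfloor\log_{19}d\rfloor$. It has at most $18^K$ states. Send its exit to an absorbing state, and add absorbing states until there are $d$. Number the states so that transitions out of non-absorbing states increase the label.

All paths from a network state $x$ to the final exit have the same length $h(x)$. The reward at $x$ is $1/2\pm\sigma(x)$, with an independent fair sign. We take $\sigma(x)=\frac12 2^{-l/2}\rho^{h(x)}$ if $x$ is the exit of a network of level $l$, and $\sigma(x)=0$ otherwise. Then $q^*\equiv H/2$, so this $\sigma$ agrees with that of Section 4.3.

**Theorem 3.** *Let $N=dT$ with $T\ge K$. For every predefined policy, possibly depending on $N$ and on this MDP, some state $z$ satisfies*

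$$
N\,\mathbb E\big[(q_N(z)-q^*(z))^2\big]\ge\frac{\lfloor\log_{19}d\rfloor}{36}\,\Sigma^*_{zz}>0 .
$$

This is proved in Appendix C. With the third part of Theorem 2, it shows that feedback gains an unbounded factor over all predefined policies.

### 5.2 Local policies

**Formulation of the problem.** Take three states with deterministic transitions $1\to2\to3\to3$. The reward at state 3 is $0$. The rewards at states 1 and 2 have density $f(x)=2\sin^2(\pi x)$ on $[0,1]$.

**Theorem 4.** *On this MDP, every local policy satisfying (4), predictable or not, has*

$$
\sup_n\; n\,\mathbb E\|q_n-q^*\|^2=\infty .
$$

This is proved in Appendix D. State 1 learns the estimate of state 2 only through noisy targets, so state 2 must sometimes make large moves. In particular, the restriction to rest times in the first part of Theorem 2 cannot be removed by any local policy.

## Appendix A. Proof of Theorem 1

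We may assume $\epsilon<H$. Number the active sweeps $0,\dots,T-1$, and let $u_k$ be $r$ minus the table after $k$ of them. By Lemma 1, no entry crosses its reference. Hence $0\le u_k\le H$, and the rates lie in $[0,1/2]$.

Let $\tau_z=\min\{k:u_k(z)\le\epsilon\}\wedge T$. The entry $z$ is frozen from then on, so it suffices to prove $\tau_z<T$ for all $z$. The rounding adds at most $H/T_0\le\epsilon$.

Let $q^{k,z}$ be the table just before $z$ is visited in sweep $k$. For $k<\tau_z$, the quantity $D$ of Lemma 1 satisfies

$$
D_k(z)\ge(\mathcal Tq^{k,z}-q^{k,z})(z)+\frac{v_z(q^{k,z})}{16H},\qquad v_z(q)=\operatorname{Var}F(q,X(z)). \tag{5}
$$

**Step (i): passing to the empirical operator.** We adapt the leave-one-out argument of [1]. Fix $z$. For $a\in[0,H]$, let $\hat q^{\,z,a}$ be the fixed point of the map that sets coordinate $z$ to $a$ and applies $\widehat{\mathcal T}$ elsewhere. This table lies in $[0,H]^d$, is non-decreasing in $a$, and does not depend on the first $T_0$ samples at $z$. It equals $\hat q$ for $a=\hat q(z)$.

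By monotonicity, rounding these tables produces at most $dT_0+1$ references. Run (2) from each of them with the same second-stage samples. This gives at most $(dT_0+1)T$ candidates for the tables $q^{k,z}$, and the family of candidates is independent of the first $T_0$ samples at $z$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, all $z$ and all $q=q^{k,z}$ satisfy

$$
(\widehat{\mathcal T}q-\mathcal Tq)(z)\le\sqrt{\frac{2v_z(q)L}{T_0}}+\frac{HL}{T_0}\le\frac{v_z(q)}{16H}+\frac{9HL}{T_0}.
$$

Let $\widehat P$ be the empirical transition matrix on pairs under a policy greedy for $r$. Then

$$
\widehat{\mathcal T}q\ge\widehat{\mathcal T}r-\rho\widehat P(r-q),\qquad \widehat{\mathcal T}r\ge r-H/T_0.
$$

Together with (5), this gives, for $k<\tau_z$,

$$
g_k(z):=u_k(z)-\rho\sum_y\widehat P(z,y)\,u_{k+\mathbf 1\{y<z\}}(y)\le D_k(z)+\frac{10HL}{T_0}. \tag{6}
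$$

When $r=q^*$, inequality (6) follows directly from (5), with the true transition matrix in place of $\widehat P$.

**Step (ii): a bound on every final interval.** Fix $z$ and $a<T$. On $\{a<\tau_z\}$, Lemma 1 shows that

$$
\sqrt{u_t(z)/u_a(z)}\;\exp\Big(\frac1{4H}\sum_{k=a}^{t-1}D_k(z)\Big),\qquad t\ge a,
$$

stopped at $\tau_z$, is a non-negative supermartingale starting from $1$. By the maximal inequality, these $dT$ processes all stay below $e^L$ with probability at least $1-\delta/2$.

Since $u_{\tau_z}(z)\ge\epsilon/2$, we have $u_a(z)/u_{\tau_z}(z)\le2H/\epsilon\le T\le e^L$. Hence $\sum_{k=a}^{\tau_z-1}D_k(z)\le6HL$. By (6) and $T\le T_0$,

$$
\sum_{k=a}^{\tau_z-1}g_k(z)\le16HL\qquad\text{for all }z\text{ and }a<\tau_z. \tag{7}
$$

**Step (iii): exponential weights.** Define

$$
\lambda=\frac{\epsilon}{34H^2L},\qquad w_k=(1+\lambda)^k,\qquad W_z=\sum_{k<\tau_z}w_k,\qquad V_z=\sum_{k=0}^{T}w_k\,(u_k(z)-\epsilon)^+ ,
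$$

and let $V=\max_zV_z$. The weights increase, so summation by parts in (7) gives

$$
\sum_{k<\tau_z}w_kg_k(z)\le16HL\,w_{\tau_z}.
$$

In $g_k(z)$, write $u_k(z)=\epsilon+(u_k(z)-\epsilon)^+$, and bound each term $u$ under $\widehat P$ by $\epsilon+(u-\epsilon)^+$. The terms of $V_z$ with $k\ge\tau_z$ add up to at most $Hw_{\tau_z}$. Therefore

$$
V_z+\frac\epsilon HW_z\le\rho V+17HL\,w_{\tau_z}.
$$

Since $w_{\tau_z}=1+\lambda W_z$ and $\epsilon/H=34HL\lambda$, this reads

$$
V_z+17HL\,\lambda W_z\le\rho V+17HL .
$$

Maximising over $z$ gives $V\le17H^2L$. Substituting back gives $\lambda W_z\le H$, that is, $(1+\lambda)^{\tau_z}\le1+H$. As $\lambda\le1$,

$$
\tau_z\le\frac{2\log(1+H)}{\lambda}=\frac{68}{70}\,T<T. \qquad∎
$$

## Appendix B. Proof of Theorem 2

Fix the value of $U$. All estimates are uniform in it, and constants may depend on the MDP and the sampling chain.

An event indexed by $j$ is *overwhelming* if its complement has probability $O(j^{-p})$ for every $p$. We write $Y_j=O_\prec(a_j)$ if $\{\|Y_j\|\le j^\theta a_j\}$ is overwhelming for every $\theta>0$.

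We use two standard facts. By Azuma's inequality, a martingale with $t$ increments bounded by $b$ is $O_\prec(b\sqrt t)$. By the Poisson equation for $(Z_n)$, it follows that $z$ is visited $\mu(z)t+O_\prec(\sqrt t)$ times in a given interval of length $t$.

### B.1 Preparation for the proof

The first lemma follows a classical argument [18].

**Lemma 2.** *Suppose that, for at most $j^8$ steps, the pairs in a set $\mathcal B$ use the rate $\eta=j^{-7}$ and the others are frozen. Let $\tilde q$ agree with the frozen values outside $\mathcal B$ and satisfy $\tilde q=\mathcal T\tilde q$ on $\mathcal B$. Suppose the centred targets on $\mathcal B$ are bounded by $b\ge j^{-3}$. Then $q_n-\tilde q=O_\prec(bj^{-7/2})$, uniformly over the times after the first $j^8/3$ steps.*

*Proof.* Start from $\zeta=0$. At each visit to $z\in\mathcal B$, replace $\zeta(z)$ by $(1-\eta)\zeta(z)$ plus $\eta$ times the centred target. After any number of visits, the squared weights in $\zeta(z)$ sum to at most $\eta$. Azuma's inequality along the visit times gives $\bar\zeta:=\max_n\|\zeta_n\|=O_\prec(b\sqrt\eta)$.

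Let $f_n=q_n-\tilde q-\zeta_n$. It vanishes outside $\mathcal B$, and at an update

$$
|f_{n+1}(z)|\le(1-\eta)|f_n(z)|+\eta\rho\,(\|f_n\|+\bar\zeta).
$$

Since $\rho(H+1)\le H$, the quantity $(\|f_n\|-H\bar\zeta)^+$ is non-increasing. It is multiplied by at most $\rho+(1-\rho)/e$ over any interval in which every pair is visited at least $1/\eta$ times. With overwhelming probability, the first $j^8/3$ steps contain $cj$ disjoint such intervals, for some $c>0$. ∎

**Lemma 3.** *There are $\epsilon_0,c>0$ with the following property. Suppose that $\sigma(z)>0$, that $|r(z)-q^*(z)|\le\epsilon_0$, and that all other entries are frozen within $\epsilon_0$ of $q^*$. Then steering $z$ for $j$ steps as in Algorithm 1 gives $|q_n(z)-r(z)|\le e^{-cj}$ with overwhelming probability.*

*Proof.* Write $u=|q_n(z)-r(z)|$. For $\epsilon_0\le H$ the rate is $u/(2H)$, so Lemma 1 applies. Since $\|q_n-q^*\|\le u+\epsilon_0$, for $u>0$ we have

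$$
s\,\mathbb E_n[m_n]\ge u-\epsilon_0-\rho(u+\epsilon_0)\ge\frac uH-2\epsilon_0,\qquad
\sqrt{\mathbb E_n[m_n^2]}\ge\sigma(z)-u-\epsilon_0 .
$$

Take $\epsilon_0\le\sigma(z)/4$, and separate the cases $u\ge\sigma(z)/4$ and $u<\sigma(z)/4$. This gives

$$
D\ge\min\Big\{\frac{\sigma(z)}{4H},\frac{\sigma^2(z)}{64H}\Big\}-2\epsilon_0,
$$

which is positive for small $\epsilon_0$. Hence, for some $c'>0$, the process $\sqrt u\,e^{c'\nu}$ is a supermartingale, where $\nu$ counts the visits to $z$. At the end, $\nu\ge\mu(z)j/2$ with overwhelming probability. Markov's inequality concludes. ∎

Let $\mathcal Z_+=\{z:\sigma(z)>0\}$. For a vector $v$, let $\mathcal Ev$ be the unique vector that equals $v$ on $\mathcal Z_+$ and satisfies $\mathcal Ev=\rho P\mathcal Ev$ outside $\mathcal Z_+$. The map $\mathcal E$ is linear with norm at most $1$, so $B=\rho P\mathcal E$ has norm at most $\rho$. Moreover,

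$$
\mathcal E(I-B)^{-1}v=Gv\qquad\text{if }v\text{ vanishes outside }\mathcal Z_+. \tag{8}
$$

Indeed, $w=(I-B)^{-1}v$ satisfies $w=\rho P\mathcal Ew+v$. This forces $\mathcal Ew=w$ on all coordinates, and hence $w=Gv$.

### B.2 Propagation of the error

**Step (i): the warm-up.** By Lemma 2 with $\mathcal B=\mathcal Z$ and $b=H$, we have $q_n-q^*=O_\prec(j^{-7/2})$ throughout the second half of the warm-up. There, $m_n=-\xi_{n+1}+O_\prec(j^{-7/2})$.

Outside $\mathcal Z_+$ the variable $\xi_{n+1}$ vanishes. At each visit to $z\in\mathcal Z_+$, we have $|\xi_{n+1}|\ge\sigma(z)$ with a fixed positive conditional probability. Thus, with overwhelming probability:

- the pairs labelled noisy are exactly those of $\mathcal Z_+$;
- the clipping box of $\Pi_j$ contains the ball of radius $j^{-3}/2$ around $q^*$;
- $\|r_j-q^*\|\le2j^{-3}$ and $\|r_j'-q^*\|\le4/j$.

**Step (ii): the two moves.** In the first move, apply Lemma 3 to each noisy pair in turn. The frozen entries are within $O(1/j)$ of $q^*$, so each noisy entry ends within $e^{-cj}$ of its reference.

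For a quiet pair, $|F(q,X(z))-q^*(z)|\le\rho\|q-q^*\|$ almost surely. Hence $\|q_n-q^*\|$ cannot increase during part 2 of a move, and the centred targets of quiet pairs are bounded by $2\|q_n-q^*\|$. Lemma 2 with $b=O(1/j)$, together with (3), shows that the table held during the probe is

$$
q^*+\mathcal E(r_j'-q^*)+O_\prec(j^{-9/2}).
$$

The same argument applies to the second move. After the first third of its part 2, it gives $\|q_n-q^*\|\le3j^{-3}$ with overwhelming probability. Apply Lemma 2 again from that time, with $b=6j^{-3}$. At every rest time of block $j$, we obtain

$$
q_n=q^*+\mathcal E(r_j-q^*)+O_\prec(j^{-13/2}). \tag{9}
$$

**Step (iii): the recursion between blocks.** Note that $\ell_j\asymp j^9$ and $\ell_{j+1}-\ell_j=O(j^8)$. Put

$$
M_j=\sum_{n\text{ rest time of block }j}\frac{\xi_{n+1}}{\mu(Z_n)}\,\mathbf 1_{Z_n}=O_\prec(j^{9/2}).
$$

During the rest, the centred target differs from $\xi_{n+1}$ by a martingale difference of size $O(j^{-3})$. The number of visits to $z$ is $\mu(z)\ell_j(1+O_\prec(j^{-9/2}))$. During the probe, the mean of the centred targets is $O_\prec(j^{-4})$. By Step (ii) and (3),

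$$
\begin{aligned}
y_j&=q^*+B(r_j-q^*)+M_j/\ell_j+O_\prec(j^{-13/2}),\\
y_j'&=q^*+B(r_j'-q^*)+O_\prec(j^{-4}).
\end{aligned}
$$

By construction, $(1-j^{-2})r_j+j^{-2}r_j'=\Pi_jx_j$. Hence $\Delta_j=x_j-q^*$ satisfies

$$
\Delta_{j+1}=B(\Pi_jx_j-q^*)+M_j/\ell_j+O_\prec(j^{-6}).
$$

Clipping to a box that contains $q^*$ does not increase the distance to $q^*$. Also, $x_j\in[0,H]^d$ always. Iterating from block $\lfloor j/2\rfloor$ therefore gives $\Delta_j=O_\prec(j^{-9/2})$. So $\Pi_jx_j=x_j$ with overwhelming probability, and

$$
\Delta_{j+1}=B\Delta_j+M_j/\ell_j+O_\prec(j^{-6}). \tag{10}
$$

**Step (iv): averaging.** Multiply (10) by $\ell_j$ and sum over $j_0\le j<J$. The blocks $j\le J^{1/3}$ contribute $O(J^{10/3})$ deterministically. For the other blocks, the estimates hold simultaneously with overwhelming probability in $J$. Thus

$$
(I-B)\sum_{j<J}\ell_j\Delta_{j+1}=\sum_{j<J}M_j+B\sum_{j<J}\ell_j(\Delta_j-\Delta_{j+1})+O_\prec(J^4).
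$$

Summation by parts shows that the middle term on the right is $O_\prec(J^{9/2})$. Since $\sum_{j<J}\ell_j\asymp J^{10}$,

$$
\bar x_J-q^*=(I-B)^{-1}\frac{\sum_{j<J}M_j}{\sum_{j<J}\ell_j}+O_\prec(J^{-11/2})=O_\prec(J^{-5}). \tag{11}
$$

In particular, $r_J=\bar x_J$ with overwhelming probability.

Let $n$ be a rest time of block $J$, so that $n\asymp J^{10}$. Only $O(J^9)$ of the steps before $n$ are not rest times of earlier blocks. Their contribution to the martingale defining $\Lambda_n$ is $O_\prec(J^{9/2})$, and $\sum_{j<J}\ell_j=n(1+O(1/J))$. Combining (8), (9) and (11),

$$
q_n-q^*=\Lambda_n+O_\prec(J^{-11/2}).
$$

Both $q_n$ and $\Lambda_n$ are bounded, and $J^{-11}\asymp n^{-11/10}$. This proves the first statement.

**Step (v): the other times.** If a large $n$ is not a rest time, then $|(j+U)^{10}-n|=O(j^8)$ for its block index $j$. Thus $U$ is within $O(n^{-1/10})$ of $n^{1/10}$ modulo $1$. This proves the second statement.

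With the choice of $U$ in the third statement, $N$ is the last step of a block, and hence a rest time when $N$ is large. The first statement then applies. ∎

## Appendix C. Proof of Theorem 3

Write $v(z)=\sum_xG(z,x)^2\sigma^2(x)$, so that $\Sigma^*_{zz}/N=v(z)/T$. Let $\mathcal R$ be the largest value of $T\,\mathbb E[(q_N-q^*)(z)^2]/v(z)$ over the entrances $z$ of all the networks. We show that $\mathcal R\ge K/36$.

**Step (i): the exit dominates the variance.** Let $z$ and $y$ be the entrance and exit of a network of level $l$. If $x$ is an exit of level $i$, then

$$
G(z,x)^2\sigma^2(x)=\tfrac14\rho^{2h(z)}\cdot2^{-i}\,\mathbb P_z(\text{visit }x)^2 .
$$

Leave out the common factor $\frac14\rho^{2h(z)}$. The sum over the network itself satisfies $A_0=1$ and $A_l=2^{-l}+A_{l-1}/4$, so $A_l\le2^{1-l}$. Each enclosing network of level $i>l$ adds at most $2^{-i}+A_{i-1}/8\le\frac32 2^{-i}$. The exit $y$ alone contributes $2^{-l}$. Hence

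$$
v(z)\le4\,G(z,y)^2\sigma^2(y). \tag{12}
$$

**Step (ii): a backward walk.** Condition on $U$, and let $\Gamma_k$ be the diagonal matrix of the rates in sweep $k=1,\dots,T$. Let $\bar e_k$ be the expected error after that sweep, given also the reward signs $\varepsilon_1,\dots,\varepsilon_T$. Because of the ordering of the states,

$$
\bar e_k=(I-\Gamma_k+\rho\Gamma_kP)\,\bar e_{k-1}+\Gamma_k\operatorname{diag}(\sigma)\,\varepsilon_k,\qquad\bar e_0\equiv-H/2 .
$$

Consider a walker started at $z$. At step $i$, from its position $x$, it makes a transition according to $P$ with probability $\Gamma_{T+1-i}(x,x)$, and otherwise waits. Let $\tau$ be the step at which it leaves $y$, with $\tau=T+1$ if it has not done so by step $T$.

Unroll the recursion. The coefficient of $\varepsilon_{T+1-i}(y)$ in $\bar e_T(z)$ is $G(z,y)\sigma(y)\mathbb P(\tau=i)$. The constant term has absolute value at least $\frac H2G(z,y)\mathbb P(\tau=T+1)$. By Jensen's inequality, orthogonality of the signs and (12),

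$$
\mathbb E\big[(q_N-q^*)(z)^2\mid U\big]\ge\frac{v(z)}4\,\kappa,\qquad\kappa=\sum_{i=1}^{T+1}\mathbb P(\tau=i\mid U)^2 .
$$

Thus $\mathbb E\kappa\le4\mathcal R/T$ for every network.

**Step (iii): each level takes time.** Keep $U$ fixed. Draw in advance an independent coin for each state and step, and a successor for each state. With these choices fixed, a walker who enters a copy later cannot leave it earlier.

The time $\tau$ of a network of level $l\ge1$ therefore dominates the larger of the times of the two copies it crosses, each started at step $0$. These two times are independent. Let $\phi_c$ be the distribution function of the time $\tau_c$ of copy $c$. Then

$$
\mathbb P(\tau\le t)\le\Big(\frac18\sum_{c\in\text{layer }1}\phi_c(t)\Big)\Big(\frac18\sum_{c\in\text{layer }2}\phi_c(t)\Big)\le\frac1{16}\sum_c\phi_c(t)^2 .
$$

With $\tau_c'$ an independent copy of $\tau_c$, summing over $t$ gives

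$$
\mathbb E\tau\ge\frac1{16}\sum_c\mathbb E\max(\tau_c,\tau_c')=\frac1{16}\sum_c\Big(\mathbb E\tau_c+\frac12\mathbb E|\tau_c-\tau_c'|\Big).
$$

By the Cauchy–Schwarz inequality, $\tau_c-\tau_c'$ takes each value with probability at most $\kappa_c$. Adding an independent uniform variable on $[-\frac12,\frac12]$ gives a density bounded by $\kappa_c$. Hence $\mathbb E|\tau_c-\tau_c'|\ge1/(4\kappa_c)-1/4$.

Now average over $U$, use $\mathbb E[1/\kappa_c]\ge T/(4\mathcal R)$, and iterate over the $K$ levels. All times lie in $[1,T+1]$, so

$$
T\ge K\Big(\frac{T}{32\mathcal R}-\frac18\Big).
$$

Since $K\le T$, this gives $\mathcal R\ge K/36$. ∎

## Appendix D. Proof of Theorem 4

Suppose that (4) holds and that the supremum is finite. Let $R_{1,k}$ and $R_{2,k}$ be the rewards in sweep $k$, and let $s_k$ be the entry of state 2 after $k$ sweeps. Then $\mathbb E(s_k-\frac12)^2\le C/k$ for $k\ge1$.

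The entry of state 3 stays at $0$. By locality, $s_k$ is a function of $U$ and $R_{2,1},\dots,R_{2,k}$. Likewise, $q_{3T}(1)$ is a function of $U$ and the targets $Y_k=R_{1,k}+\rho s_{k-1}$, $k\le T$.

With bars denoting means over $T$ sweeps, (4) gives $q_{3T}(1)=\bar R_1+\rho\bar R_2+o_{\mathbb P}(T^{-1/2})$. Therefore

$$
\Phi:=\frac{\sqrt T}{\rho}\big(q_{3T}(1)-\bar Y\big)=\Psi+o_{\mathbb P}(1),\qquad
\Psi:=\sqrt T\Big(\bar R_2-\frac1T\sum_{k<T}s_k\Big). \tag{13}
$$

Here $\Phi$ is a function of $(U,Y)$, and $\Psi$ is a function of $(U,R_2)$.

Fix $a\in(0,1/2)$, and resample the last $\lfloor aT\rfloor$ rewards of state 2 independently. Primes denote the resulting quantities. The bound on $s_k$ gives

$$
\mathbb E\sum_{k<T}(s_k-s_k')^2\le8Ca. \tag{14}
$$

**Step (i): state 1 rarely detects the change.** Given $(U,R_2,R_2')$, the laws of $Y$ and $Y'$ are products of translates of $f$. We have

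$$
\int\big(\sqrt{f(x+t)}-\sqrt{f(x)}\big)^2dx\le t^2\int\big((\sqrt f\,)'\big)^2=\pi^2t^2 .
$$

The squared Hellinger distance is subadditive over products, and the Hellinger distance bounds total variation. The conditional total variation distance is thus at most $\pi\big(\sum_{k<T}(s_k-s_k')^2\big)^{1/2}$.

By (14), a conditional maximal coupling makes $Y=Y'$, and hence $\Phi=\Phi'$, with probability $1-O(\sqrt a)$. Both copies satisfy (13), so

$$
\liminf_{T\to\infty}\mathbb P\big(|\Psi-\Psi'|\le a^{3/4}\big)\ge1-O(\sqrt a).
$$

**Step (ii): the change matters.** The variable $\sqrt T(\bar R_2-\bar R_2')$ converges in law to $\mathcal N(0,2a\sigma^2(2))$. By (14) and the Cauchy–Schwarz inequality, $T^{-1/2}\sum_{k<T}(s_k-s_k')$ has $L^2$ norm $O(a)$. Hence

$$
\limsup_{T\to\infty}\mathbb P\big(|\Psi-\Psi'|\le a^{3/4}\big)=O(a^{1/4}).
$$

For small $a$, the two steps contradict each other. ∎
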